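# Shape of continuous attractors in symmetric multiregion neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The topology of a continuous attractor constrains which variables a neural circuit can store. Clark and Beiran found that, in mean-field theory, $M$ regions with symmetric rank-one-plus-diagonal interactions can share an attractor of dimension $M(M-3)/2$. We ask what holes this attractor has. For all-to-all networks in which every region routes signals, we compute its integral homology exactly. There is no torsion, and the Betti numbers are an explicit sum over threshold graphs. Every component is simply connected, so the attractor is never a ring or a torus. When regional parameters are drawn from the ensemble of Clark and Beiran, the first hole almost surely appears in dimension $(1-o(1))M$, yet the total number of holes is $M!\,e^{O(M)}$. For identical regions we determine the exponential factor exactly. In contrast, with suitably chosen sparse inter-region connections, the attractor's cohomology can contain that of any finite complex, including arbitrary torsion.

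## 1 Introduction

A circuit can hold a continuous variable in memory if its stable states form a continuum [1, 2]. The shape of this continuum can now be measured. Topological analyses of population recordings have revealed a ring in the head-direction system [3] and a torus among grid cells [4]. In models, the shape is usually built in through a symmetry of the connectivity. For example, low-rank networks with one Gaussian population produce rings and spheres [5].

Clark and Beiran [6] found a continuous attractor of a different kind. It belongs to the currents that flow between regions, and its points are the ways of dividing each region's activity among its partners. They computed its dimension and showed that it splits into $2^f$ pieces, where $f$ counts the reciprocal pairs of currents that cannot vanish. They then studied $f$ numerically. This leaves the shape of each piece unknown. Is it a sphere, a torus, or something else? Can it store an angle?

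The attractor is an intersection of diagonal quadrics, known in topology as a real moment-angle manifold when it is smooth. A general theorem writes the homology of such a space as a sum over all subsets of its coordinates [7–9]. Here that gives $2^{M(M-1)/2}$ summands, each the homology of an unspecified complex, and in general such summands can be arbitrarily complicated [10]. Explicit answers are known for special families, such as intersections of very few quadrics and manifolds over dual-neighborly polytopes [7, 11]. The polytope underlying our problem has been studied [12], as has the topology of related complexes of graphs [13, 14]. To our knowledge, the summands have not been computed for it.

We compute all of them. Two ideas organize the results.

**Key idea 1:** In an all-to-all network, the holes of the attractor are labeled by threshold graphs. These are the sets of inter-region channels that can be amplified by changing regional gains. The contribution of each graph factorizes into elementary comparisons between sums of regional activities (Theorem 2).

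**Key idea 2:** The topology of an all-to-all network is simple in low dimensions and rich in high dimensions. Every loop contracts (Theorem 3). In large random networks, there are no holes until dimension about $M$, but factorially many in total (Theorem 5). Removing channels can create both rings and torsion (Theorem 6).

All proofs are in the Appendix.

## 2 Multiregion Network Model

We first recall the mean-field dynamics and then describe their fixed points.

### 2.1 Dynamics

Let $V=\{1,\dots,M\}$, with $M\ge3$, be the set of regions, and let $S^{\mu\nu}$ be the current from region $\nu$ to region $\mu$. For symmetric effective interactions and no disorder, the mean-field equations of [6] are

$$
\frac{dS^{\mu\nu}}{dt}=-S^{\mu\nu}+\psi^\nu c^{\mu\nu}S^{\nu\mu},\qquad
\psi^\nu=\Big(1+\frac{\pi}{2}A^\nu\Big)^{-1/2},\qquad
A^\nu=\sum_\rho (S^{\nu\rho})^2. \tag{1}
$$

Here $\psi^\nu$ is the gain of region $\nu$. A *channel* is an unordered pair $\mu\nu$ of distinct regions, and $G$ is the set of channels that are present. We set $c^{\mu\mu}=a^\mu$, $c^{\mu\nu}=u^\mu u^\nu$ for $\mu\nu\in G$, and $c^{\mu\nu}=0$ otherwise. The *all-to-all* case, in which $G$ contains every channel, is the rank-one-plus-diagonal model of [6].

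We write $b^\mu=(u^\mu)^2$ and assume $b^\mu>\max(1,a^\mu)$ for every region, so that routing is favored over self-excitation.

### 2.2 The Attractor

The routing states of [6] are the fixed points with $\psi^\mu=1/b^\mu$ for all $\mu$. At these points $S^{\mu\mu}=0$, and $s_{\mu\nu}=S^{\mu\nu}/u^\mu$ is symmetric and supported on $G$. They form the set

$$
\mathcal M=\Big\{s\in\mathbb R^G:\ \sum_{\nu:\,\mu\nu\in G}s_{\mu\nu}^2=w_\mu\ \text{ for all }\mu\Big\},\qquad
w_\mu=\frac{A^\mu}{b^\mu}=\frac2\pi\Big(b^\mu-\frac1{b^\mu}\Big). \tag{2}
$$

Following [6], we call $\mathcal M$ the attractor. We call $w_\mu$ the *load* of region $\mu$ and write $w(B)=\sum_{\mu\in B}w_\mu$. Every positive load vector can occur. With disorder, the stationary currents obey the same constraints with different values of $A^\mu$ [6], so our topological results apply to those sets as well.

In the all-to-all case, $\mathcal M$ is nonempty exactly when no load exceeds $w(V)/2$. We exclude the boundary case and assume

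$$
0<w_\mu<w(V)/2\quad\text{for all }\mu. \tag{3}
$$

Then $\mathcal M$ has dimension $D=M(M-3)/2$.

Loads are *generic* if no two disjoint nonempty sets of regions have the same total load. For generic loads, the topology of $\mathcal M$ survives small errors in the connectivity.

**Proposition 1.** *For any $G$ and generic loads, $\mathcal M$ is either empty or a smooth closed manifold that is normally attracting for Eq. 1. In the latter case, every sufficiently $C^1$-small perturbation of Eq. 1, symmetric or not, has an attracting invariant manifold diffeomorphic to $\mathcal M$.*

This sharpens the local stability analysis of [6]. The second assertion is Fenichel's persistence theorem [15], whose relevance to neural attractors is discussed in [16]. Below, genericity is assumed only where stated.

## 3 Exact Homology of All-to-All Networks

The $j$th Betti number $\beta_j$ is the rank of $H_j(\mathcal M;\mathbb Z)$ and counts the $j$-dimensional holes. Our formula for it has two ingredients.

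### 3.1 Threshold Graphs

If the gains are held at arbitrary positive values, channel $\mu\nu$ is amplified when $(b^\mu\psi^\mu)(b^\nu\psi^\nu)>1$. The sets of channels defined by such a rule are the *threshold graphs* [17].

A threshold graph $\Gamma$ is specified uniquely by an ordered partition $V=B_1\sqcup\dots\sqcup B_k$ into nonempty blocks with $|B_k|\ge2$, together with alternating signs $\epsilon_1,\dots,\epsilon_k$. A channel between $B_i$ and $B_j$, where $i\le j$, belongs to $\Gamma$ exactly when $\epsilon_i=+$. The case $k=1$ gives the empty and complete graphs.

Let $|\Gamma|$ be the number of channels in $\Gamma$, and let $p$ be the number of indices $i<k$ with $\epsilon_i=+$. We define *flows* by

$$
F_0=0,\qquad F_i=w(B_i)-F_{i-1}. \tag{4}
$$

Thus $F_i$ is the load left in block $i$ after it has absorbed the remainder from block $i-1$.

### 3.2 Tipping Sets

Let $B$ be a nonempty set of regions, and fix a region $o\in B$ of smallest load. A subset $I\subseteq B$ *tips* the level $c$ if $o\in I$ and

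$$
w(I)-w_o<c\le w(I).
$$

We count these subsets by

$$
\Theta(B,c)=\sum_{I\subseteq B\text{ tips }c}t^{-|I|}. \tag{5}
$$

For a threshold graph with $k\ge2$, each block $B_i$ with $i<k$ receives the factor

$$
\Theta_i=\begin{cases}
\Theta(B_i,F_i)&\text{if }\epsilon_i=+,\\
\Theta(B_i,F_{i-1})&\text{if }\epsilon_i=-\text{ and }i>1,\\
1&\text{if }\epsilon_i=-\text{ and }i=1.
\end{cases} \tag{6}
$$

For the last block, put $m=|B_k|$ and $L=F_k/2$. Its *light* regions form the set $B'\subseteq B_k$, defined by $w_\mu<L$ if $\epsilon_k=+$ and by $w_\mu\le L$ if $\epsilon_k=-$. The last block receives the factor $\Lambda$ in Table 1.

| | $B'\ne\emptyset$ | $B'=\emptyset$ |
|---|---|---|
| $\epsilon_k=+$ | $\Theta(B',2L)$ | $t^{-1}$ if $L>0$, otherwise $0$ |
| $\epsilon_k=-$ | $t^{\lvert B'\rvert-m}\,\Theta(B',w(B')-2L)$ | $t^{-m}$ if $L\ge0$, otherwise $0$ |

*Table 1: The factor $\Lambda$.*

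### 3.3 The Betti Numbers

**Theorem 2.** *For an all-to-all network with loads satisfying Eq. 3, the integral homology of $\mathcal M$ is torsion-free, and*

$$
\sum_j\beta_j\,t^j=1+t^D+\sum_\Gamma t^{|\Gamma|+p}\,\Lambda\prod_{i=1}^{k-1}\Theta_i. \tag{7}
$$

*The sum runs over all threshold graphs on $V$ with $k\ge2$.*

Every term has nonnegative coefficients, so there is no cancellation. The formula includes nongeneric loads, where $\mathcal M$ may be singular. For example, four equal loads give $1+27t^2$.

## 4 Components and Loops

We first apply the formula in low dimensions. As in [6], a channel is a *fracture* if its current vanishes nowhere on $\mathcal M$.

**Theorem 3.** *Consider an all-to-all network with loads satisfying Eq. 3.*

*(a) Channel $\mu\nu$ is a fracture if and only if $w_\mu+w_\nu>w(V)/2$. The fractures either all meet one region of largest load, or form a triangle on the three regions of largest load.*

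*(b) If there are $f$ fractures, each of the $2^f$ components of $\mathcal M$ is simply connected.*

Part (a) proves the pattern observed numerically in [6]. Part (b) limits what the attractor can represent: every continuous angular readout $\mathcal M\to S^1$ has winding number zero along every closed path. A network moving on $\mathcal M$ therefore cannot follow a heading through a full turn and return to its initial state.

For small networks, these results identify the manifold itself.

**Corollary 4.** *Consider an all-to-all network with generic loads satisfying Eq. 3. If $M=4$, then $\mathcal M$ consists of eight 2-spheres. If $M=5$, each component is diffeomorphic to $S^5$ or to a connected sum of copies of $S^2\times S^3$. If the five loads are sufficiently close to equal, $\mathcal M$ is the connected sum of $77$ copies.*

## 5 Networks with Many Regions

Let $\beta=\sum_j\beta_j$ be the total number of holes. To describe its growth for identical regions, we use the infinite matrix

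$$
Q_{ij}(z)=\frac{z^{i+j+1}}{(i+j+1)\,i!\,j!},\qquad i,j\ge0. \tag{8}
$$

Let $z_*$ be the unique $z>0$ at which its largest eigenvalue equals one. Numerically, $z_*\approx0.834$.

**Theorem 5.** *Consider all-to-all networks.*

*(a) For all loads satisfying Eq. 3,*

$$
\beta\le 2\,M!\,(2/\ln3)^M.
$$

*(b) Suppose that $M\ge5$, the loads are distinct, and the three largest satisfy the strict triangle inequality. Then*

$$
\beta\ge (M-4)!\;9^{-M}\exp\Big(-2\sum_\mu|\ln w_\mu|\Big).
$$

*(c) Suppose that the loads are independent samples of a bounded positive random variable. Almost surely, $\mathcal M$ is connected for large $M$, and its first nontrivial homotopy group and first nontrivial reduced homology group have dimension $(1-o(1))M$.*

*(d) If all loads are equal, then $(\beta/M!)^{1/M}\to1/z_*$. All but a vanishing fraction of the holes have dimension $(\tfrac12+o(1))D$.*

Clark and Beiran sample $b^\mu$ uniformly from $[1,3]$. The resulting loads are bounded and almost surely distinct, $|\ln w_\mu|$ has finite mean, and the three largest loads converge to a common limit. Parts (a)–(c) therefore apply, and almost surely

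$$
\beta=M!\,e^{O(M)}.
$$

In any fixed range of dimensions, such an attractor eventually has the homology of a point.

## 6 Restricted Anatomy

We now remove channels. Two fully interconnected layers remain exactly solvable, whereas general sparse networks can reproduce any finite complex in their cohomology.

**Theorem 6.**

*(a) Let $G$ be complete bipartite, with sides $V_1,V_2$ satisfying $w(V_1)=w(V_2)$. Then the integral homology of $\mathcal M$ is torsion-free, and*

$$
\sum_j\beta_jt^j=\sum t^{|\Gamma|+p}\prod_{i=1}^k\Theta_i.
$$

*The sum runs over ordered partitions of $V$ whose blocks lie alternately in $V_1$ (sign $+$) and $V_2$ (sign $-$). The set $\Gamma\subseteq G$ and the number $p$ are defined as in Section 3.1. The factors are given by Eq. 6, except that $\Theta_k=1$ if $\epsilon_k=+$.*

*(b) For every nonempty finite simplicial complex $\mathcal K$, there are a graph $G$ and generic loads such that $\widetilde H^{j-1}(\mathcal K;\mathbb Z)$ is a direct summand of $H^j(\mathcal M;\mathbb Z)$ for every $j$.*

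Part (b) shows that the arbitrary torsion found for general quadrics in [10] already occurs in these neural attractors. Rings need even less. Deleting one non-fracture channel from a generic four-region network leaves a nonempty closed 1-manifold, that is, a union of rings.

## 7 Discussion

In an all-to-all network, the attractor has no noncontractible loops. Its topology is carried by cycles of higher dimension, which involve many currents at once. Topological analyses of recordings usually examine dimensions zero through two [3, 4]. For large random networks of this kind, even exact measurements of those Betti numbers would not distinguish the attractor from a ball.

These conclusions concern the attractor as a whole, and the invariant manifold that replaces it under perturbation. A perturbation also induces a slow drift, which may select smaller attractors inside that manifold. We have not analyzed this drift or the stability of the currents in the presence of disorder.

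Mathematically, Theorem 2 describes the symmetric zero-diagonal matrices with prescribed row norms. Theorem 6(a) describes the rectangular matrices with prescribed row and column norms. The answers resemble the formula of Farber and Schütz for planar polygon spaces [18], which also counts subsets by comparing their total weights. The appearance of threshold graphs is consistent with the approach of Agrachev and Lerario [19], who study quadrics through the indices of their linear combinations. The sign patterns of linear combinations of the quadratic forms in Eq. 2 are threshold graphs.

Two natural questions remain. We do not know whether $(\beta/M!)^{1/M}$ converges for random loads. We also do not know how much of the load vector can be recovered from the cohomology ring.

## A Appendix

### A.1 Smoothness and attraction

We prove Proposition 1. Suppose the gradients of the constraints in Eq. 2 are dependent at $s\in\mathcal M$. Then some $y\ne0$ satisfies $y_\mu+y_\nu=0$ whenever $s_{\mu\nu}\ne0$. Let $V_\pm=\{\mu:y_\mu=\pm\max_\nu|y_\nu|\}$. Every active channel that meets one of these sets joins it to the other, so $w(V_+)=w(V_-)>0$. This contradicts genericity. Hence $\mathcal M$ is a compact regular level set.

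Near $\mathcal M$, the diagonal currents decouple to first order and have eigenvalues $-1+a^\mu/b^\mu<0$. For a perturbation $\xi$ of the off-diagonal entries $s_{\mu\nu}$, not assumed symmetric, Eq. 1 gives

$$
\dot\xi=-\xi+\mathcal T\mathcal D\xi.
$$

The operator $\mathcal T$ transposes a matrix and erases its entries outside $G$. The operator $\mathcal D$ acts on row $\nu$ by $(b^\nu)^{-2}$ along the corresponding row of $s$, and by the identity orthogonally to it.

Both operators are symmetric with norm at most one, and $\mathcal D$ is positive definite. Thus $\mathcal T\mathcal D$ is diagonalizable with spectrum in $[-1,1]$. If $\mathcal T\mathcal D\xi=\xi$, comparison of norms gives $\mathcal D\xi=\xi$, and then $\mathcal T\xi=\xi$. These are the equations of the tangent space of $\mathcal M$. All normal eigenvalues of the linearization are therefore negative.

Fenichel's theorem [15] states that a compact normally attracting invariant manifold without boundary persists, up to diffeomorphism, under $C^1$-small perturbations. This gives the last assertion. ∎

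### A.2 Reduction to half-open polytopes

We use cohomology with compact supports, $H_c^*$, with integer coefficients. The spaces to which we apply it are locally closed and semialgebraic. A space is *acyclic* if all its groups $H_c^j$ vanish. The empty set and half-open intervals are acyclic. Besides the Künneth formula and duality, we use two standard facts [20].

**(H1)** If $Z\subseteq Y$ is closed, there is a long exact sequence

$$
\cdots\to H_c^j(Y\setminus Z)\to H_c^j(Y)\to H_c^j(Z)\to H_c^{j+1}(Y\setminus Z)\to\cdots.
$$

**(H2)** If every fiber of a continuous map is acyclic, then its domain is acyclic. A proper surjection with convex fibers induces an isomorphism on $H_c^*$.

For any $G$, the squared currents $x_e=s_e^2$ range over the polytope

$$
P(G)=\Big\{x\in\mathbb R_{\ge0}^G:\ \sum_{e\ni\mu}x_e=w_\mu\text{ for all }\mu\Big\}.
$$

For $\Gamma\subseteq G$, let $P^\Gamma(G)$ be the subset on which $x_e>0$ for all $e\in\Gamma$. We omit $G$ when it is fixed. The following is the known decomposition [7, 8].

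**Lemma A1.** $H^*(\mathcal M)\cong\bigoplus_{\Gamma\subseteq G}H_c^*(P^\Gamma)$.

*Proof.* Suppose $Y$ is invariant under $s_e\mapsto-s_e$. The map $s_e\mapsto-|s_e|$ is a proper retraction onto $Y\cap\{s_e\le0\}$, so the sequence in (H1) splits. By symmetry,

$$
H_c^*(Y)\cong H_c^*(Y\cap\{s_e\ge0\})\oplus H_c^*(Y\cap\{s_e>0\}).
$$

Apply this to each coordinate of the compact set $\mathcal M$ in turn, and then square the coordinates. ∎

Call a set of channels *blocking* if no point of $P$ vanishes on all of them. When $P$ is nonempty, the nonblocking subsets of $\Gamma$ form a simplicial complex $\mathcal K_\Gamma$. It is the nerve of the faces $P\cap\{x_e=0\}$, $e\in\Gamma$. Since $P$ is contractible, (H1) and the nerve theorem give

$$
H_c^j(P^\Gamma)\cong\widetilde H^{j-1}(\mathcal K_\Gamma). \tag{9}
$$

We use the convention that the empty space has reduced (co)homology $\mathbb Z$ in degree $-1$.

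Color a channel $+$ if it belongs to $\Gamma$, and $-$ otherwise.

**Lemma A2.** *If $G$ has a closed walk whose colors alternate cyclically, then $P^\Gamma(G)$ is acyclic.*

*Proof.* Let $v_e$ be the number of traversals of $e$, multiplied by its color. Then $\sum_{e\ni\mu}v_e=0$ at every region. On a line $x+\lambda v$, the channels with $v_e>0$ impose strict lower bounds on $\lambda$, and those with $v_e<0$ impose weak upper bounds. Both kinds occur. Every such line therefore meets $P^\Gamma$ in a half-open interval or not at all. Apply (H2) to the projection along $v$. ∎

**Lemma A3.** *Suppose that reversing the color of $e$ produces an alternating closed walk. Then $H_c^j(P^\Gamma(G))$ is isomorphic to $H_c^{j}(P^{\Gamma}(G\setminus e))$ if $e\notin\Gamma$, and to $H_c^{j-1}(P^{\Gamma\setminus e}(G\setminus e))$ if $e\in\Gamma$.*

*Proof.* The space $P^{\Gamma\setminus e}(G)$ is the disjoint union of the open set $P^{\Gamma\cup e}(G)$ and the closed set $P^{\Gamma\setminus e}(G\setminus e)$. By Lemma A2, the open set is acyclic if $e\notin\Gamma$, and the whole space is acyclic if $e\in\Gamma$. Apply (H1). ∎

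### A.3 Slices of a half-open box

For a nonempty set of regions $B$, define

$$
\Sigma(B,c)=\Big\{\delta\in\prod_{\mu\in B}(0,w_\mu]:\ \sum_\mu\delta_\mu=c\Big\}.
$$

By the Poincaré polynomial of a space we mean $\sum_j t^j\operatorname{rank}H_c^j$.

**Lemma A4.** *The cohomology $H_c^*(\Sigma(B,c))$ is free, with Poincaré polynomial $t^{|B|}\Theta(B,c)$.*

*Proof.* Both sides vanish if $c\le0$. For $c>0$, let $X=\{\delta>0:\sum\delta_\mu=c\}$, an open simplex of dimension $|B|-1$. The complement $O=X\setminus\Sigma(B,c)$ is the union of the open convex sets $X\cap\{\delta_\mu>w_\mu\}$. Their nerve is

$$
\mathcal N=\{I'\subseteq B:\ w(I')<c\}.
$$

Poincaré–Alexander duality gives

$$
H_c^j(\Sigma(B,c))\cong H_{|B|-1-j}(X,O)\cong\widetilde H_{|B|-2-j}(\mathcal N).
$$

If $c\le w_o$, then $\mathcal N=\{\emptyset\}$ and the only tipping set is $\{o\}$, as required.

Otherwise we use the near-cone argument of Björner and Kalai [21]. The closed star of $o$ in $\mathcal N$ is contractible. A face $I'$ lies outside it exactly when $o\notin I'$ and $I=I'\cup\{o\}$ tips $c$. Such a face is maximal, because $o$ has the smallest load. Collapsing the star leaves a wedge with one sphere of dimension $|I|-2$ for each tipping set $I$. That sphere contributes in degree $j=|B|-|I|$. ∎

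### A.4 Derivation of the homology formula

We prove Theorem 2 by computing each summand in Lemma A1. We will use the following description of the degree vectors $\eta_\mu=\sum_{e\ni\mu}x_e$ of a complete graph on $m\ge2$ vertices. For $x\ge0$, they form the cone

$$
0\le\eta_\mu\le\tfrac12\sum_\nu\eta_\nu. \tag{10}
$$

Indeed, the vertices of $\{\eta\in[0,1]^m:\sum\eta_\mu=2\}$ are the indicator vectors of pairs. If $m\ge3$, this cone is full-dimensional, and the vectors $x>0$ map onto its interior. In particular, Eq. 3 implies that $P^\emptyset$ is a nonempty compact polytope and $P^G$ is an open $D$-cell. They contribute $1+t^D$.

**Step 1: Only threshold graphs contribute.** By Lemma A2, a contributing $\Gamma$ has no alternating 4-cycle. Chvátal and Hammer [17] showed that such graphs are exactly the threshold graphs, and that each of their induced subgraphs has a dominating or an isolated vertex.

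A graph on at least two vertices cannot have both kinds of vertex. Remove all vertices of the kind that is present, and repeat. The kinds alternate, and a single vertex can never be left over. This gives the blocks and signs of Section 3.1. Conversely, the same procedure recovers any prescribed blocks and signs from their graph. From now on, $k\ge2$.

**Step 2: Deleting channels.** For $i<k$, let *layer* $i$ consist of the channels between $B_i$ and $B_{i+1}$. Let layer $k$ consist of the channels within $B_k$. Layer $i$ has color $\epsilon_i$.

Take a channel $e=\mu\nu$ in none of these layers, with $\mu\in B_i$, $\nu\in B_j$ and $i\le j$. Then $i<k$, and $e$ has color $\epsilon_i$. We construct a walk from $\mu$ to $\nu$ within the layers.

- If $j-i$ is odd, walk directly through the consecutive blocks.
- If $j-i$ is even, walk to $B_k$, traverse one channel within $B_k$, and walk back to $\nu$. When $j=k$, enter $B_k$ at a region other than $\nu$.

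In both cases the walk has odd length, and its colors alternate starting from $\epsilon_i$. Reversing the color of $e$ closes it into an alternating walk. By Lemma A3, we may delete all channels outside the layers, one at a time. Each deleted channel of $\Gamma$ contributes a factor $t$.

**Step 3: Passing to degree vectors.** Map each layer to its degree vector. For a bipartite layer, the image of the closed orthant consists of all pairs of nonnegative vectors with equal sums. The image of the open orthant consists of all pairs of positive vectors with equal sums. For layer $k$, the images are given by Eq. 10. We postpone the case $\epsilon_k=+$, $m=2$.

For a layer of color $-$, the map is proper with convex fibers, so it preserves $H_c^*$ by (H2). For a layer of color $+$, it is a trivial bundle with open cells as fibers. To see this, record the degree vector together with the orthogonal projection $v$ of $\log x$ onto the kernel of the degree map. The inverse is obtained by minimizing the strictly convex function $\sum x_e(\log x_e-1)-v\cdot x$ on a fiber, and it is continuous by invariance of domain. Both properties persist when we restrict to degree vectors that add up to the loads.

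For a layer $i<k$ of color $+$, the fiber dimension is its number of channels minus $(|B_i|+|B_{i+1}|-1)$. For layer $k$ of color $+$, it is its number of channels minus $m$. Every block meets exactly one layer of color $+$, except that $B_1$ meets none when $\epsilon_1=-$. Steps 2 and 3 together therefore shift degrees by

$$
|\Gamma|+p-{\sum_i}'|B_i|, \tag{11}
$$

where the prime omits $B_1$ if $\epsilon_1=-$.

Summing the load constraints block by block shows that layer $i<k$ has total weight $F_i$, and that layer $k$ has total weight $L$. With these totals fixed, the constraints on different blocks are independent. The image is thus a product, with one factor per block.

The factor for $B_1$ is a point. For $1<i<k$, use as coordinates the degrees of $B_i$ in its adjacent layer of color $+$. The factor is then $\Sigma(B_i,F_i)$ if $\epsilon_i=+$, and $\Sigma(B_i,F_{i-1})$ if $\epsilon_i=-$. Lemma A4 and the shifts $-|B_i|$ in Eq. 11 give the factors $\Theta_i$. For $i=1$ and $\epsilon_1=+$, this uses $\Theta(B_1,w(B_1))=t^{-|B_1|}$.

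**Step 4: The last block.** Let $Y$ be the last factor, with the degrees $\eta_\mu$ in layer $k$ as coordinates. They satisfy $\sum\eta_\mu=2L$. We must show that $H_c^*(Y)$ is free with Poincaré polynomial $t^m\Lambda$.

Suppose first that $\epsilon_k=+$ and $m\ge3$. Then $\eta_\mu\in(0,w_\mu]$ for light regions, and $\eta_\mu\in(0,L)$ for the others. If $B'=\emptyset$, then $Y$ is an open $(m-1)$-cell when $L>0$, and is empty otherwise.

If there is a light region $o$, take any $\mu\in B_k\setminus B'$ and enlarge the range of $\eta_\mu$ to $[0,L)$. On a line that increases $\eta_o$ and decreases $\eta_\mu$ at the same rate, all lower bounds are strict and all upper bounds are weak. The enlarged space is therefore acyclic. By (H1), we may set $\eta_\mu=0$ at the cost of a factor $t$. Repeating this leaves $\Sigma(B',2L)$ with a factor $t^{m-|B'|}$. Lemma A4 gives the first row of Table 1.

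Now suppose that $\epsilon_k=-$. Then $\eta_\mu\in[0,w_\mu)$ for light regions, and $\eta_\mu\in[0,L]$ for the others. If $B'=\emptyset$, then $Y$ is a nonempty compact polytope when $L\ge0$, and is empty otherwise.

If there is a light region, the same lines show that the open subset $\{\eta_\mu>0\}$ is acyclic for $\mu\notin B'$. We may therefore set these coordinates to zero, one at a time, with no shift. Substituting $\delta_\mu=w_\mu-\eta_\mu$ leaves $\Sigma(B',w(B')-2L)$. This gives the second row of Table 1.

Finally, suppose that $\epsilon_k=+$ and $m=2$. The single channel of layer $k$ has weight $L$, which is admissible exactly when $L>0$ and $B'=\emptyset$. It is counted in $|\Gamma|$ but contributes no dimension, so the factor is $t^{-1}$. If $B'\ne\emptyset$, then $w(B')<2L$, and Table 1 correctly gives zero.

All factors have free cohomology. The Künneth formula shows that $H_c^*(P^\Gamma)$ is free, with Poincaré polynomial equal to the term for $\Gamma$ in Eq. 7. Lemma A1 and the universal coefficient theorem complete the proof. ∎

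### A.5 Blocking sets, components and loops

The next lemma is a version of the standard description of moment-angle spaces as complements of coordinate subspaces [9]. It does not need genericity.

**Lemma A5.** *Let $\mathcal U$ be the set of $s\in\mathbb R^G$ whose set of zero coordinates is not blocking. The inclusion $\mathcal M\subseteq\mathcal U$ is a homotopy equivalence.*

*Proof.* For each $s\in\mathcal U$, choose a point of $P$ that vanishes wherever $s$ does. The same point works in a neighborhood of $s$. Since $P$ is convex, a partition of unity gives a continuous map $x:\mathcal U\to P$ with $x_e(s)=0$ whenever $s_e=0$. The homotopy

$$
s_e\longmapsto\operatorname{sgn}(s_e)\sqrt{(1-\lambda)s_e^2+\lambda x_e(s)},\qquad0\le\lambda\le1,
$$

is therefore continuous. It preserves both $\mathcal U$ and $\mathcal M$, and it ends in $\mathcal M$. ∎

By Eq. 9, a minimal blocking set $\Gamma$ has

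$$
H_c^{|\Gamma|-1}(P^\Gamma)\cong\mathbb Z, \tag{12}
$$

since $\mathcal K_\Gamma$ is then the boundary of a simplex.

*Proof of Theorem 3.* By Eq. 9, channel $\mu\nu$ is a fracture exactly when the term for $\Gamma=\{\mu\nu\}$ is nonzero. This graph has $B_1=V\setminus\{\mu,\nu\}$ and $2L=w_\mu+w_\nu-w(B_1)$. Eq. 3 implies that there are no light regions. The term is thus nonzero exactly when $L>0$, which is the stated criterion.

By this criterion, any two fractures share a region. Number the regions in order of decreasing load. If some fracture avoids region 1, then $23$, $13$ and $12$ are all fractures. No other channel meets all three. This proves (a).

We next show that no minimal blocking set has size two. Two disjoint channels do not form a threshold graph, so their term vanishes. For two adjacent channels, the last block consists of the two outer regions and has $\epsilon_k=-$. If $B'\ne\emptyset$, then $w(B')\le2L$ and $\Lambda=0$. Hence the term is either zero or $t^{2+1}\,t^{-1}\,t^{-2}=1$. In neither case is there cohomology in degree one, as Eq. 12 would require.

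Consequently, $\mathcal U$ is obtained from $\mathbb R^G$ by removing $f$ coordinate hyperplanes and finitely many subspaces of codimension at least three. The hyperplanes leave $2^f$ open convex sets. By general position, each remains connected and simply connected when the other subspaces are removed. Lemma A5 gives (b). ∎

*Proof of Corollary 4.* For $M=4$, exactly one channel in each of the three complementary pairs is a fracture. There are thus eight components, each a closed simply connected surface.

For $M=5$, each component is a closed simply connected 5-manifold with free $H_2$. It is spin, because a regular level set in Euclidean space has trivial normal bundle. Smale proved that closed simply connected spin 5-manifolds are determined up to diffeomorphism by $H_2$ [22]. This gives the stated connected sums.

For five distinct, nearly equal loads, the nonzero terms from graphs with an isolated region are as follows.

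| $\Gamma$ | Total contribution |
|---|---|
| Empty graph | $1$ |
| Triangle | $10t^2$ |
| Star with three channels | $10t^2$ |
| Triangle with a pendant channel | $30t^2$ |
| Complete graph on four regions, minus a channel | $10t^2+10t^3$ |
| Complete graph on four regions | $t^2+6t^3$ |

In the third and fourth rows, the region of degree three must have a larger load than the isolated region. In the fifth, the isolated region must be lighter than both regions of degree three, giving $t^2$, or heavier than both, giving $t^3$. In the last, an isolated region with $j$ lighter regions contributes $t^2$ if $j=0$, and $(j-1)t^3$ otherwise.

The remaining threshold graphs are the complements of those with an isolated region, and they contribute the same terms with $t^j$ replaced by $t^{5-j}$. The sum is $1+77t^2+77t^3+t^5$. ∎

### A.6 Bounds for heterogeneous regions

*Proof of Theorem 5(a).* At $t=1$, the factor of a block of size $n$ is at most $2^{n-1}$. Summing over the two choices of signs and over ordered partitions gives

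$$
\frac{\beta z^M}{M!}\le2\sum_{k\ge1}\ \sum_{\substack{n_1+\dots+n_k=M\\ n_i\ge1}}\ \prod_{i=1}^k\frac{2^{n_i-1}z^{n_i}}{n_i!}.
$$

At $z=\frac12\ln3$, the numbers $2^{n-1}z^n/n!$ for $n\ge1$ sum to one. The double sum is then the probability that a random walk with these positive steps visits $M$. It is at most one. ∎

*Proof of Theorem 5(b).* The triangle inequality implies Eq. 3. Let the last block $W$ consist of the four regions of largest load, and give it sign $+$. Make every other region a singleton block. We construct many orderings of these singletons for which $F_1,\dots,F_{M-4}$ are all positive. Each such ordering has all $\Theta_i\ne0$.

Sort the $M-4$ singleton loads into bins $[r^j,r^{j+1})$, where $r=3/2$ and $j\in\mathbb Z$. Let $n_j$ be the number in bin $j$. Order each bin arbitrarily, and process the bins in increasing order, taking consecutive pairs within each bin.

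Before a pair in bin $j$, we maintain $0\le F<r^j$ for the current flow. The two loads of the pair differ by some $\gamma\in(0,r^j/2)$.

- If $F\le\gamma$, place the smaller load first. The flow after the pair is $F+\gamma$.
- If $F>\gamma$, place the larger load first. The flow after the pair is $F-\gamma$.

In both cases the intermediate flow is positive, and the final flow lies in $(0,r^j)$. An unpaired load at the end of a bin leaves a flow in $(0,r^{j+1})$, which is admissible for every later bin.

The last singleton flow satisfies $0<F_{M-4}<\min_Ww$. Hence

$$
w(W)>2L>w(W)-\min_Ww>2\max_Ww,
$$

where the last inequality is the triangle inequality. All regions of $W$ are light and $W$ tips $2L$, so $\Lambda\ne0$.

Reordering within pairs identifies at most $2^{M/2}$ of the initial orderings. Therefore

$$
\beta\ge2^{-M/2}\prod_jn_j!.
$$

The numbers $\pi_j=2^{-|j|}/3$ sum to one, so the multinomial theorem gives $\prod_jn_j!\ge(M-4)!\prod_j\pi_j^{n_j}$. A load $w_\mu$ in bin $j$ has $|j|\le1+|\ln w_\mu|/\ln r$, and hence $\pi_j\ge\frac16e^{-2|\ln w_\mu|}$. The bound follows from $6\sqrt2<9$. ∎

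*Proof of Theorem 5(c).* By the law of large numbers, Eq. 3 holds almost surely for large $M$. Let $\ell$ be the smallest size of a blocking set. The channels at any one region are blocking, so $\ell\le M-1$.

Let $\sigma$ be any blocking set. No nonnegative matrix supported on $G\setminus\sigma$ has both row and column sums equal to $w$, since its symmetrization would give a point of $P$ vanishing on $\sigma$. By the supply–demand theorem [23], some $X\subseteq V$ has $w(X)>w(N(X))$, where $N(X)$ is its set of neighbors in $G\setminus\sigma$.

Put $X'=X\setminus N(X)$ and $N'=N(X)\setminus X$. Then $w(X')>w(N')$, and every neighbor of $X'$ lies in $N'$. It follows that

$$
|\sigma|\ge\max\Big\{\binom{|X'|}{2},\ M-1-|N'|\Big\}.
$$

If $|X'|>1+\sqrt{2M}$, then $|\sigma|\ge M$. Otherwise, boundedness of the loads gives $w(N')=O(\sqrt M)$. For every fixed $\gamma>0$,

$$
|N'|\le\#\{\mu:w_\mu<\gamma\}+O(\sqrt M/\gamma).
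$$

Applying the law of large numbers and then letting $\gamma\to0$ shows that $|N'|=o(M)$, uniformly in $\sigma$. Thus $\ell=(1-o(1))M$ almost surely.

By Lemma A5 and general position, $\mathcal M$ is $(\ell-2)$-connected. By Eq. 12, $\beta_{\ell-1}>0$. The Hurewicz theorem gives the statement about homotopy groups. ∎

### A.7 Identical regions

We prove Theorem 5(d). Rescale the loads to one, and write $\beta^{(M)}$ for the total Betti number. For integer $c$,

$$
\Theta(B,c)=\binom{|B|-1}{c-1}t^{-c}.
$$

For $1\le i<k$, put $f_i=F_i-1$ if $\epsilon_i=+$, and $f_i=F_i$ otherwise. In a nonzero term of Eq. 7, all $f_i$ are nonnegative. A block with $1<i<k$ has size $n=f_{i-1}+f_i+1$. Its weight in the generating function $\sum_M\beta^{(M)}z^M/M!$ is

$$
\frac{z^n}{n!}\binom{n-1}{f_i}=Q_{f_{i-1}f_i}(z).
$$

The matrix $Q(z)$ is the Gram matrix of the functions $x^i/i!$ in $L^2[0,z]$. It is positive semidefinite and trace class, and its entries are positive. Its norm increases continuously and strictly from zero to infinity, so $z_*$ is well defined.

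The first block has size at least $f_1$, and the last has size at least $f_{k-1}$. The total weight of either end block, as a function of its index $f$, is therefore at most

$$
y_f=\sum_{n\ge f}\frac{(2z)^n}{n!}.
$$

This sequence is square-summable. The generating function is bounded by

$$
2e^z+2\sum_{r\ge0}\langle y,Q(z)^ry\rangle,
$$

which is finite for $z<z_*$. Hence $\limsup(\beta^{(M)}/M!)^{1/M}\le1/z_*$.

For the reverse bound, write

$$
\sum_{r\ge0}(Q(z)^r)_{00}=\sum_{n\ge0}q_nz^n.
$$

We have $q_1=1$, and concatenating index paths from $0$ to $0$ gives $q_{n+n'}\ge q_nq_{n'}$. By Fekete's lemma, $q_n^{1/n}$ converges. At $z=z_*$, the top unit eigenvector $v$ of $Q$ has positive entries, and $(Q^r)_{00}\ge v_0^2$ for every $r$. The series diverges there, so $\lim q_n^{1/n}\ge1/z_*$.

Each such path extends to a nonzero term of Eq. 7. Prepend a singleton block of sign $+$, which gives $f_1=0$, and append a last block of size three. If that block has sign $+$, then $L=3/2$ and $\Lambda=t^{-3}$. If it has sign $-$, then $L=1$ and $\Lambda=t^{-1}$. Therefore

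$$
\frac{\beta^{(M)}}{M!}\ge\frac{q_{M-4}}6,
$$

which proves the limit.

To locate the holes, list the regions in block order, and let $Z_j$ be the sum of the signs of the first $j$ regions. Counting each channel at its earlier endpoint gives

$$
2|\Gamma|-\binom M2=\sum_{j=1}^{M-1}Z_j.
$$

At the end of block $i$, this walk equals $\epsilon_iF_i$. In a nonzero term $0\le F_i\le|B_i|$, so $|Z_j|\le\max_i|B_i|$ throughout. Moreover, every degree in that term differs from $|\Gamma|$ by at most $M$. If all blocks have size below $\gamma M$, all these degrees lie within $\gamma M^2+O(M)$ of $D/2$.

The terms with a block of size at least $\gamma M$ have total rank at most $4^MM!/\lceil\gamma M\rceil!$. For each fixed $\gamma>0$, this is $o(\beta^{(M)})$. ∎

### A.8 Bipartite and sparse networks

*Proof of Theorem 6(a).* Given $\Gamma\subseteq G$, direct its channels from $V_1$ to $V_2$, and all other channels from $V_2$ to $V_1$. A directed cycle is an alternating closed walk, so only acyclic orientations contribute to Lemma A1.

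Successively removing all sources identifies these orientations with the ordered partitions in the statement. Every channel joins blocks whose indices differ by an odd number. The direct walks of Step 2 in Section A.4 therefore remove all channels except those between consecutive blocks.

Step 3 now applies with no internal layer in $B_k$. Since $w(V_1)=w(V_2)$, we have $F_{k-1}=w(B_k)$, and the last factor is a point. Its share of the degree shift is $t^{-|B_k|}=\Theta(B_k,F_{k-1})$ if $\epsilon_k=-$, and $1$ otherwise. ∎

*Proof of Theorem 6(b).* After barycentric subdivision, $\mathcal K$ is the complex of independent sets of a graph $\mathcal G$. If $\mathcal G$ has an isolated vertex, then $\mathcal K$ is a cone and there is nothing to prove. Otherwise, create the following regions:

- a region of load $\deg v-\frac13$ for each vertex $v$ of $\mathcal G$;
- a region of load $1$ for each edge of $\mathcal G$;
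- three regions $h,h',h''$ with a common load larger than the sum of all preceding loads.

Connect each edge region to its two vertex regions. Connect $h$ to every other region, and connect $h'$ to $h''$. Let $\Gamma$ consist of the channels $hv$, with $v$ a vertex of $\mathcal G$.

If $v$ and $v'$ are adjacent in $\mathcal G$, then $\{hv,hv'\}$ is blocking. The two regions have total load $\deg v+\deg v'-\frac23$, while their neighboring edge regions can supply only $\deg v+\deg v'-1$.

Conversely, let $I$ be an independent set. Divide the load of each $v\in I$ equally among its channels to edge regions. Each edge region then carries less than its load. Assign all remaining loads of vertex and edge regions to their channels to $h$. The residual loads of $h,h',h''$ satisfy the strict triangle inequalities, so their triangle completes a point of $P$. This point vanishes on $hv$ for every $v\in I$.

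Thus $\mathcal K_\Gamma=\mathcal K$. All the inequalities used are strict, so the loads may be perturbed to be generic. Eq. 9 and Lemma A1 give the result. ∎
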